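# A Short Proof of the Consistency of BIC Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Zhang, Xu and Yang (2022) showed that BIC-p weights concentrate on the true model in high-dimensional linear regression with continuous and categorical predictors. We give a short proof, based on a single negative moment of the beta distribution. It allows a smaller penalty, needs no balance among categorical levels, and yields convergence in mean. We also make precise the design condition that the result requires, and derive weak consistency from the same calculation.

**Key words and phrases:** Beta distribution, BIC-p weighting, Consistency, Fractional moment, Weak consistency.

## 1. Introduction

Model averaging weights are used both to combine estimators and to judge how far a selected model can be trusted; see Nan and Yang (2014) and Ye et al. (2018). The second use requires the weights to concentrate near the true model. Chen et al. (2022, Theorem 1) established this for BIC-p weighting, with candidate models that may be much larger than the true one.

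Existing proofs of results of this kind follow two main routes. The first controls the noise simultaneously over models. For the extended BIC, Luo and Chen (2013) combine a Stirling approximation, a uniform expansion of chi-square tails, and three maximal inequalities. Lai et al. (2015) treat fiducial weights under the same identifiability condition. The second route sums the expected weights of the wrong models. Rossell (2022) bounds these expectations by integrating chi-square and $F$ tails, and Rognon-Vael et al. (2026) refine that approach for known variance. Martin et al. (2017) study posteriors built from a fractional likelihood. Fang and Ghosh (2022) extend their work to unknown variance, by truncating the residual sums of squares and using moment generating functions. Several of these papers allow weaker signals than we do.

We take the second route and shorten it. A weight is at most one, so raising it to a power $\theta<1$ can only increase it. After this step, the gain from overfitting is bounded by an explicit beta moment, which costs a constant factor per spurious column. Overfitted and very large models are then handled by one geometric series, with no tail bound or truncation. For the remaining models, two elementary tail bounds and a crude count suffice. No maximal inequality, tail integral, or approximation of binomial coefficients is needed.

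The closest earlier arguments are those of Rossell (2022) and Fang and Ghosh (2022). From them we borrow the summation of expected weights, the division of the wrong models into classes, and the comparison of a model with its union with the true one. The fractional power goes back to Chernoff (1952). The beta law of a ratio of residual sums of squares is classical, and Casella et al. (2009) use it to study consistency. We have not seen the online supplement containing the proofs of Chen et al. (2022), and we use nothing from it. Complete proofs follow in the Supplementary Material below.

## 2. Main Results

Consider the model

$$Y=\beta_0\mathbf 1+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

where $X$ is a nonrandom $n\times p$ matrix and $\sigma>0$ is fixed and unknown. Our $p$ is the $p^*$ of Chen et al. (2022). The columns are partitioned into blocks $\mathcal I_i$, each holding one continuous predictor or the dummy variables of one categorical predictor. A *model* is a union of blocks. The true model $M_0$ is the union of the blocks with $\beta_{\mathcal I_i}\ne0$, and $s=|M_0|\geq1$.

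Let $RSS_M$ be the residual sum of squares from regressing $Y$ on $\mathbf 1$ and $X_M$. Centering the columns of $X$ changes no $RSS_M$, and we take them to be centered.

The candidate set $\mathcal M$ is any nonrandom collection of models that includes $M_0$. As in Chen et al. (2022), we assume throughout that, for constants $C,\eta>0$ and $\alpha\in(0,1)$,

$$s\log p=o(n),\qquad \log n\le\eta\log p,\qquad |M|\le p^\alpha\wedge\frac{Cn}{\log p}\quad\text{for all }M\in\mathcal M. \tag{2.1}$$

In particular, $p\to\infty$. The BIC-p weights with parameter $\psi>0$ sum to one over $\mathcal M$ and satisfy

$$w_M\propto RSS_M^{-n/2}e^{-g(|M|)},\qquad g(m)=\frac m2\log n+\psi m\log\frac{ep}{m}+2\psi\log(m+2), \tag{2.2}$$

where $g(0)$ is defined by continuity. With $\nabla$ denoting symmetric difference, the weight concentration index is $WCI(w)=\sum_{M\in\mathcal M}w_M|M\nabla M_0|$.

**Definition 1** (Chen et al., 2022). Consistency means that $WCI(w)\xrightarrow{P}0$, and weak consistency means that $WCI(w)/s\xrightarrow{P}0$.

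We use one condition on the signal and one on the design.

**Condition A.** $n\min_{\mathcal I_i\subseteq M_0}\|\beta_{\mathcal I_i}\|^2/(s\log p)\to\infty$.

**Condition B.** There are constants $k>1$ and $c_{\min}>0$ such that $\lambda_{\min}(X_{M\cup M_0}^{\mathrm T}X_{M\cup M_0}/n)\ge c_{\min}$ for every $M\in\mathcal M$ with $|M|\le ks$.

Condition 2 of Chen et al. (2022) bounds the minimum in Condition A below by $c_1(s\log p/n)^{1-\varepsilon}$. It therefore implies Condition A. Condition B is the lower half of their sparse Riesz condition (Condition 3), read as applying to centered columns and to $M$ together with $M_0$. On this reading it yields the identifiability condition of Luo and Chen (2013) and Lai et al. (2015), which is all that Theorem 1 uses.

Neither part of this reading can simply be dropped. Take $p=n$, $M_0=\{1\}$, $\beta_1=1$, and $\{2\}\in\mathcal M$, and consider two designs.

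- Without centering, let $X^{\mathrm T}X=nI_n$ with first column $\mathbf 1$. The eigenvalue bounds hold for all sets of columns.
- With centering, let all columns have norm $\sqrt n$, and let the first two coincide. If $k<2$, the eigenvalue bounds hold for all sets of at most $ks$ columns.

In both cases $w_{\{2\}}\ge w_{M_0}$, so consistency fails. The second example is the familiar obstruction to identifying a sparse vector; see Arias-Castro and Lounici (2014).

The parameter $\psi$ enters our results through

$$L=\frac a2+(1-a)\psi,\qquad\text{where } a=\alpha\wedge\eta.$$

**Theorem 1.** *Suppose that Conditions A and B hold and that $L>k/(k-1)$. Then $E\{WCI(w)\}\to0$. Consequently,*

$$\max_{M\in\mathcal M,\,M\ne M_0}\frac{w_M}{w_{M_0}}\xrightarrow{P}0\qquad\text{and}\qquad WCI(w)\xrightarrow{P}0. \tag{2.3}$$

In this notation, the requirement on $\psi$ in Chen et al. (2022) is

$$L>\frac{k}{k-1}\left[1-\frac{\log\{1-4C(1+a)\}}{2C}\right],\qquad 0<C<\frac1{4(1+a)}. \tag{2.4}$$

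The bracket exceeds $3$, because $-\log(1-y)\ge y$. Thus Theorem 1 gives both of their conclusions, for a wider range of $\psi$ and for any $C>0$. It does not use their balance condition, their upper eigenvalue bound, or their further restrictions on $\log s/\log p$ and on the numbers of levels.

One may also ask what happens if the eigenvalue bounds cover only $ks$ columns, as their Condition 3 is literally worded. The second example shows that the result is then false for every $k<2$. It holds for all other $k$.

**Theorem 2.** *Suppose that Condition A holds. Suppose also that, for some $k\ge2$ and constants $0<c_{\min}\le c_{\max}<\infty$, the eigenvalues of $X_S^{\mathrm T}X_S/n$ lie in $[c_{\min},c_{\max}]$ for every set $S$ of at most $ks$ columns. If $L>3$, and in particular under (2.4), the conclusions of Theorem 1 hold.*

Finally, we allow a small proportion of weak coefficients. For $c_2>0$, let $M_0^S$ be the union of the blocks $\mathcal I_i\subseteq M_0$ with $\|\beta_{\mathcal I_i}\|^2/|\mathcal I_i|<c_2s\log p/n$.

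**Condition C.** $|M_0^S|=o(s)$ for every fixed $c_2>0$. If $s\to\infty$, this need only hold for one $c_2>0$.

This is Condition 4 of Chen et al. (2022), with the role of their arbitrary constant $c_2$ made explicit.

**Theorem 3.** *Suppose that Conditions B and C hold and that $L>k/(k-1)$. Then $E\{WCI(w)\}/s\to0$, so the weighting is weakly consistent.*

## Supplementary Material

Section S1 contains the whole proof of Theorem 1. Sections S2 and S3 reuse its second lemma.

Rescaling $Y$ does not change the weights, so we set $\sigma=1$. All three theorems have $L>1$, and hence $\psi>1$. Inequalities are asserted for all large $n$, uniformly over the models concerned.

Let $P_M$ be the orthogonal projection onto the span of $\mathbf 1$ and $X_M$. Because $X$ is centered,

$$\Delta_M:=\|(I-P_M)X\beta\|^2=\min\{\|X(\beta-v)\|^2:\ v\text{ is supported on }M\}.$$

Call a family $\mathcal F\subseteq\mathcal M$, depending on $n$, *negligible* if $\sum_{M\in\mathcal F}|M\nabla M_0|\,Ew_M\to0$.

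### S1. Proof of Theorem 1

**Lemma 1.** *Fix $\theta\in(0,1)$ and put $K=2/(1-\theta)$. For every $M\in\mathcal M$ and $x\ge0$, with $U=M\cup M_0$,*

$$Ew_M\le K^{|M\setminus M_0|}e^{-\theta\{g(|M|)-g(s)+x\}}+P(RSS_M<e^{2x/n}RSS_U). \tag{S.1}$$

*The last term is zero when $x=0$.*

*Proof.* On the event in the last term, use $w_M\le1$. Off that event, (2.2) gives

$$w_M\le w_M^\theta\le\Big(\frac{w_M}{w_{M_0}}\Big)^\theta\le\Big(\frac{RSS_{M_0}}{RSS_U}\Big)^{\theta n/2}e^{-\theta\{g(|M|)-g(s)+x\}}.$$

Put $d=|M\setminus M_0|$. If $d=0$, the ratio of residual sums of squares is one, so suppose that $d\ge1$. The variables

$$RSS_U=\|(I-P_U)\epsilon\|^2\qquad\text{and}\qquad RSS_{M_0}-RSS_U=\|(P_U-P_{M_0})\epsilon\|^2$$

are independent and chi-square. The first has $\nu=n-\operatorname{rank}P_U$ degrees of freedom, and $\nu/n\to1$ uniformly by (2.1). The second has at most $d$ degrees of freedom, so it is stochastically smaller than $\chi^2_{2d}$.

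Hence $RSS_U/RSS_{M_0}$ is stochastically larger than a $\mathrm{Beta}(\nu/2,d)$ variable. The beta function satisfies $B(y,d)=(d-1)!/\prod_{i=0}^{d-1}(y+i)$, so

$$E\Big(\frac{RSS_{M_0}}{RSS_U}\Big)^{\theta n/2}\le\frac{B((\nu-\theta n)/2,\,d)}{B(\nu/2,\,d)}=\prod_{i=0}^{d-1}\frac{\nu+2i}{\nu+2i-\theta n}\le\Big(\frac{\nu}{\nu-\theta n}\Big)^d\le K^d.$$

This proves (S.1). The final assertion holds because $RSS_M\ge RSS_U$. $\square$

Summing (S.1) shows that a family can be ruled out either by its penalty or by its lack of fit.

**Lemma 2.** *Let $A>0$ and $\lambda\in(0,L)$ be constants. A family $\mathcal F$ is negligible in either of the following cases.*

*(a) Each $M\in\mathcal F$ has excess $h=|M|-s\ge1$ and $|M\nabla M_0|\le Ah$. For each $h$, at most $(Ap^\lambda)^h$ members have excess $h$.*

*(b) Each $M\in\mathcal F$ has $|M|\le As$, and $\min_{M\in\mathcal F}\Delta_M/(s\log p)\to\infty$.*

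*Proof.* (a) For real $m\in[s,|M|]$, (2.1) gives $m\le n\wedge p^\alpha\le p^a$. Therefore

$$g'(m)\ge\tfrac12\log n+\psi\log(p/m)\ge\psi\log p-(\psi-\tfrac12)\log m\ge L\log p,$$

and $g(|M|)-g(s)\ge Lh\log p$. Apply (S.1) with $x=0$ and $\theta\in(\lambda/L,1)$ to get

$$\sum_{M\in\mathcal F}|M\nabla M_0|\,Ew_M\le\sum_{h\ge1}Ah\,\big(AK^Ap^{\lambda-\theta L}\big)^h\to0.$$

(b) Let $\Delta=n\wedge\min_{M\in\mathcal F}\Delta_M$, so that $\Delta/(s\log p)\to\infty$. Take $x=\Delta/32$, for which $e^{2x/n}\le1+\Delta/(8n)$.

The unit vector $u=(I-P_M)X\beta/\sqrt{\Delta_M}$ lies in the range of $P_U-P_M$. Thus

$$RSS_M-RSS_U\ge(u^{\mathrm T}Y)^2,\qquad u^{\mathrm T}Y\sim N(\sqrt{\Delta_M},1).$$

Since $RSS_U\le\|\epsilon\|^2$, the event in (S.1) forces $u^{\mathrm T}Y<\sqrt\Delta/2$ or $\|\epsilon\|^2>2n$. By the usual Chernoff bounds, its probability is at most $e^{-\Delta/8}+(2/e)^{n/2}\le2e^{-\Delta/8}$.

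Now $|\mathcal F|\le(p+1)^{As}$, $|M\nabla M_0|\le p$, $g(|M|)\ge0$, and $g(s)=O(s\log p)$. With $\theta=1/2$, (S.1) gives

$$\sum_{M\in\mathcal F}|M\nabla M_0|\,Ew_M\le\exp\{O(s\log p)-\Delta/64\}\to0.\qquad\square$$

*Proof of Theorem 1.* Put $\lambda=k/(k-1)<L$, and let $M\ne M_0$ be a candidate with $h=|M|-s$.

Suppose first that $M\supseteq M_0$ or $|M|>ks$. In the former case, $M$ is determined by its $h$ extra columns. In the latter, it has $|M|<\lambda h$ columns in all. So $h\ge1$, $|M\nabla M_0|\le2\lambda h$, and at most $2p^{\lambda h}$ such models have excess $h$. They form a negligible family by Lemma 2(a).

Otherwise, $|M|\le ks$ and $M$ omits a true block. For $v$ supported on $M$, the vector $\beta-v$ is supported on $M\cup M_0$ and agrees with $\beta$ on $M_0\setminus M$. Condition B therefore gives

$$\Delta_M\ge c_{\min}\,n\,\|\beta_{M_0\setminus M}\|^2. \tag{S.2}$$

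These models form a negligible family by Condition A and Lemma 2(b).

Hence $E\{WCI(w)\}\to0$. Both limits in (2.3) follow, since $1-w_{M_0}\le WCI(w)$ and $w_M\le1-w_{M_0}$ for $M\ne M_0$. $\square$

### S2. Proof of Theorem 2

Here (S.2) is not available for all the models we need, and some models that omit a true block may fit well. We show that there are few of them.

We first extend the lower eigenvalue bound slightly, using a standard sorting device (see Candès et al., 2006). Put $t=c_{\min}/(4c_{\max})$, and let $v$ have at most $2(1+t)s$ nonzero entries. Write $v=v_1+v_2$, where $v_1$ keeps the $2s$ entries of largest absolute value. Then $\|v_2\|^2\le t\|v_1\|^2$, so

$$\|Xv\|\ge\sqrt n\,(\sqrt{c_{\min}}-\sqrt{tc_{\max}})\|v_1\|\ge\sqrt{nc_{\min}/8}\,\|v\|.$$

Put $b=(nc_{\min}/8)\min_{\mathcal I_i\subseteq M_0}\|\beta_{\mathcal I_i}\|^2$. The argument for (S.2) now gives

$$\Delta_T\ge b\quad\text{for every model }T\not\supseteq M_0\text{ with }|T|\le(1+2t)s. \tag{S.3}$$

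Let $\tau=\sqrt{bs\log p}$. By Condition A, $s\log p=o(\tau)$ and $\tau=o(b)$.

Proper supersets of $M_0$ and candidates with $|M|>3s/2$ are negligible, by the count in the proof of Theorem 1 with $\lambda=3$. Candidates with $|M|\le3s/2$ and $\Delta_M>\tau$ are negligible by Lemma 2(b). Let $\mathcal F$ consist of the remaining candidates other than $M_0$. By (S.3), their excesses satisfy $2ts<h\le s/2$. In particular, $s=O(h)$ and $|M\nabla M_0|=O(h)$.

Suppose that $M,M'\in\mathcal F$ both have excess $h$ and share at least $2h$ columns, so that $|M\cup M'|\le2s$. Let $v$ and $v'$ attain the minima defining $\Delta_M$ and $\Delta_{M'}$. Then

$$nc_{\min}\|v-v'\|^2\le\|X(v-v')\|^2\le4\tau.$$

The entries of $v$ outside $M'$ are also entries of $v-v'$. Setting them to zero therefore moves $Xv$ by at most $2\sqrt{\tau c_{\max}/c_{\min}}$, and so $\Delta_{M\cap M'}=O(\tau)=o(b)$. By (S.3), $|M\cap M'|>s$, that is, $|M'\setminus M|<h$.

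Now classify the members of $\mathcal F$ with excess $h$ by their first $2h$ columns. There are at most $p^{2h}$ classes. Once a member $M$ of a class is fixed, every member of that class consists of a subset of $M$ and fewer than $h$ further columns. Thus at most $2^{s+h}p^{3h}$ members have excess $h$. Since $s=O(h)$, Lemma 2(a) applies with $\lambda=3$. Hence $E\{WCI(w)\}\to0$, and (2.3) follows as before. $\square$

### S3. Proof of Theorem 3

Fix $t\in(0,1)$, and write $\lambda=k/(k-1)$, $d=|M\setminus M_0|$, and $j=|M_0\setminus M|$. Candidates with $d+j\le(k+1)ts$ contribute at most $(k+1)t$ to $WCI(w)/s$. We split the others into two families.

If $d\ge kj$, the excess $h=d-j$ satisfies $d\le\lambda h$, and so $ts<d+j\le2\lambda h$. Choosing $M\cap M_0$ and then $M\setminus M_0$ shows that at most $2^sp^{\lambda h}$ such models have excess $h$. Since $s\le2\lambda h/t$, Lemma 2(a) applies.

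If $d<kj$, then $j>ts$ and $|M|=s+d-j\le ks$. By (S.2) and the definition of $M_0^S$,

$$\frac{\Delta_M}{s\log p}\ge c_{\min}c_2\,(j-|M_0^S|)\ge\tfrac12c_{\min}c_2\,ts.$$

Under Condition C, either $c_2$ can be taken arbitrarily large or $s\to\infty$. In both cases Lemma 2(b) applies.

Therefore $\limsup E\{WCI(w)\}/s\le(k+1)t$. Letting $t\downarrow0$ completes the proof. $\square$
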